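# An Actor-Critic Algorithm for $N$-player General-Sum Games with an Optimal Almost-Sure Rate Independent of $N$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning of stationary Nash equilibria (NE) in finite discounted general-sum stochastic games. The setting is that of Prasad, Prashanth and Bhatnagar: an unknown irreducible game, one trajectory, and public actions and rewards. Their main theorem asserts almost-sure convergence to the set of equilibria, without a rate. We give an algorithm whose *played* policies converge almost surely to a single equilibrium in every such game. The Nash gap at step $n$ is eventually at most
$$170\sqrt{\frac{A\,\log\log n}{\mu\,(1-\beta)^3\,n}}.$$
Here $\beta$ is the discount factor, $\mu$ is the smallest stationary probability of a state, and $A$ is the largest number of actions of *one* agent. Neither the number of agents nor the number of joint actions appears, and no genericity is assumed. We prove a lower bound that matches this rate up to an absolute constant, including the iterated logarithm. The guarantee is asymptotic: the time from which it holds is random and depends on the game.

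**Keywords:** general-sum stochastic games, Nash equilibrium, multi-agent reinforcement learning, last-iterate convergence, central path.

## 1 Introduction

In a stochastic game (Shapley, 1953), several agents act simultaneously in a common state. Their joint action determines the law of the rewards and of the next state. With finitely many states and actions and discounted payoffs, a stationary NE always exists (Fink, 1964). We ask how fast agents who do not know the game can come to play one.

Prasad, Prashanth and Bhatnagar (2014) characterize stationary NE by complementarity conditions on Bellman errors, which they call SG-SP conditions. From these they derive two actor-critic algorithms, OFF-SGSP and ON-SGSP. Their main theorem asserts that the value and policy iterates approach the equilibrium set almost surely, provided every policy induces an irreducible chain. They leave the number of iterations open.

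Three difficulties stand in the way of a fast rate.

- The number of joint actions is exponential in the number $N$ of agents.
- Equilibria can depend discontinuously on the game, so solving successive estimates need not give a convergent sequence.
- Playing well prevents exploration. If play is within about $n^{-1/2}$ of a pure equilibrium at step $n$, then three agents deviate together with probability about $n^{-3/2}$. This happens only finitely often, so the game cannot be estimated consistently.

We proceed as follows.

**Step 1 (Central points).** We replace the zero in the SG-SP conditions by a small negative constant, and show that solutions exist in every game.

**Step 2 (Certificates).** We show that such a solution is an approximate equilibrium of every game that is statistically close to the true one *under that same policy*. Its own trajectory therefore certifies it. The loss in this bound does not depend on $N$.

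**Step 3 (Floors).** Along a suitable curve of solutions, all action probabilities obey power laws. Hence one of countably many lower bounds on the policy guarantees that today's data certify tomorrow's solution.

**Step 4 (Actor-critic algorithm).** The algorithm CP-SGSP (central-path SGSP) searches through these lower bounds. A monotone selection rule makes its policies converge to a point.

Theorem 1 gives the convergence and the rate. Theorem 2 shows that the rate is optimal, even among centralized learners that explore freely.

**Map of the paper.** Section 2 discusses earlier work and Section 3 fixes notation. Section 4 carries out Steps 1–3. Section 5 presents the algorithm and both theorems. Sections 6 and 7 prove them, and Section 8 concludes.

## 2 Related Work

**Multi-agent RL.** We use the setting and the SG-SP conditions of Prasad et al. (2014), but not their convergence proof. As they remark, their iterates can in principle converge to a non-Nash rest point. For instance, OFF-SGSP never moves if started at a pure policy and its exact value. Later guarantees cover symmetric games (Yongacoglu et al., 2023) and zero-sum and identical-interest games (Donmez et al., 2026). These papers require less information than we do.

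**Last-iterate rates.** For two-player zero-sum games with hidden actions, see Cai et al. (2023), Fiegel et al. (2026) and Zhang (2026b). The closest results to ours concern zero-sum matrix games with observed actions. There, Hait et al. (2026) obtain the exponent $1/2$, and Zhang (2026a) obtains the minimax rate $\tilde O(\sqrt{A/n})$. The use of a logarithmic barrier for last-iterate bounds comes from this line of work. We show that the same dependence on $A$ and $n$ holds eventually in every irreducible $N$-player general-sum stochastic game.

**Sample complexity.** The bounds for general-sum NE given by Liu et al. (2021) and Subramanian et al. (2023) grow with the product of the agents' action counts. Bounds without this product are known for correlated notions of equilibrium (Song et al., 2022; Li et al., 2022; Daskalakis et al., 2023). For NE, any bound that is uniform over games must be exponential in $N$ (Babichenko, 2016; Rubinstein, 2016). Theorem 1 shows that, in each fixed game, this cost can be confined to a transient. To our knowledge, no such result has been published.

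**Homotopy.** Logarithmic perturbations of games go back to Harsanyi (1973). Herings and Peeters (2004) and Dang et al. (2022) follow paths to equilibria of known stochastic games. Bewley and Kohlberg (1976) introduced Puiseux expansions to stochastic games.

**Testing and pessimism.** Keeping a hypothesis until a test rejects it is the method of Gold (1967) and, in games, of Foster and Young (2003) and Germano and Lugosi (2007). Selecting a policy by an upper confidence bound on its gap is used in offline learning by Cui and Du (2022).

## 3 Formal Definitions

The game has $N$ agents, a finite state space $\mathcal S$, finite action sets $\mathcal A^i(x)$ and a discount factor $\beta\in(0,1)$. When the joint action $a$ is played in state $x$, a reward vector $R\in[0,1]^N$ and a next state $y$ are drawn from an unknown law that depends only on $(x,a)$. Deterministic rewards are a special case. Every agent knows the state and action sets and $\beta$, and observes $(x,a,R,y)$ after each step.

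**Notation.** Let $H=1/(1-\beta)$ and $A=\max_{i,x}|\mathcal A^i(x)|$. A stationary policy $\pi$ gives agent $i$ the probability $\pi^i(x,b)$ of playing $b$ in $x$. We write $\pi(x,a)=\prod_i\pi^i(x,a^i)$. Policies form a compact subset of $[0,1]^d$, where $d=\sum_{i,x}|\mathcal A^i(x)|$. Inequalities between vectors are coordinatewise, and $\|\cdot\|$ is the maximum norm.

**Definition 1 (Value and Nash gap).** Let $v^i_\pi(x)$ be the expected discounted sum of agent $i$'s rewards under $\pi$, starting from $x$. Define
$$\operatorname{gap}(\pi)=\max_{i,\,x,\,\sigma^i}\ \big(v^i_{(\sigma^i,\pi^{-i})}(x)-v^i_\pi(x)\big).$$
The policy $\pi$ is a NE if $\operatorname{gap}(\pi)=0$.

Stationary deviations $\sigma^i$ suffice, because agent $i$ faces a Markov decision process. The gap is continuous in $\pi$.

**Definition 2 (Accuracy).** A pair $(v,\pi)$ is *$\varepsilon$-accurate* if, for all $i$ and $\sigma^i$,
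$$v^i_{(\sigma^i,\pi^{-i})}\le v^i\qquad\text{and}\qquad v^i_\pi\ge v^i-\varepsilon .$$
This implies both $\operatorname{gap}(\pi)\le\varepsilon$ and $\|v-v_\pi\|\le\varepsilon$.

**Assumption 1.** Every stationary policy induces an irreducible chain on $\mathcal S$.

This is the assumption of Prasad et al. Let $\mu(\pi)$ be the smallest entry of the stationary distribution of $\pi$. By compactness, $\min_\pi\mu(\pi)>0$.

**Models.** A *model* $G$ is a game with binary rewards. It assigns to each $(x,a)$ a law $G_{x,a}$ of a pair $(\rho,y)\in\{0,1\}^N\times\mathcal S$. The *true model* $G^\star$ is obtained from the real game by replacing the rewards $R^i$ with conditionally independent bits $\rho^i$ of means $R^i$. This changes no value function.

For laws on a finite set, let $h(P,P')^2=\sum_o(\sqrt{P(o)}-\sqrt{P'(o)})^2$. We use three standard facts: $h$ is a metric, $h^2$ is jointly convex, and $h^2\le\mathrm{KL}$. The distance between two models under a policy $\pi$ is defined by
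$$D_\pi(G,G')^2=\max_x\sum_a\pi(x,a)\,h(G_{x,a},G'_{x,a})^2 .$$

## 4 Perturbed SG-SP Conditions

### 4.1 Central points

Fix a model $G$. For $u=(u^1,\dots,u^N)$, let $Q^i_{x,b}(u,\pi)$ be the mean of $\rho^i+\beta u^i(y)$ when agent $i$ plays $b$ in $x$ and the others follow $\pi$. The Bellman error is
$$g^i_{x,b}=Q^i_{x,b}(u,\pi)-u^i(x).$$
The SG-SP conditions require $g^i_{x,b}\le0$ and $\pi^i(x,b)\,g^i_{x,b}=0$.

**Definition 3 (Central point).** For $\lambda>0$, the pair $(u,\pi)$ is *$\lambda$-central* if $0\le u\le2H$ and
$$\pi^i(x,b)\,g^i_{x,b}=-\lambda\qquad\text{for all }i,x,b. \tag{1}$$
In particular, all entries of $\pi$ are positive.

**Lemma 1.** If $0<\lambda\le1/A$, every model has a $\lambda$-central point.

*Proof.* Take any policy $\pi$ and any $0\le u\le2H$. Fix $i,x$ and write $Q_b=Q^i_{x,b}(u,\pi)$, which lies in $[0,2H-1]$. The function $s\mapsto\sum_b\lambda/(s-Q_b)$ is strictly decreasing for $s>\max_bQ_b$. It equals $1$ at a unique point of that range, and this point satisfies
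$$\max_bQ_b+\lambda\le s\le\max_bQ_b+\lambda A\le2H.$$
The point $s$ depends continuously on $(Q_b)$. Set $\tilde u^i(x)=s$ and $\tilde\pi^i(x,b)=\lambda/(s-Q_b)$. The map $(u,\pi)\mapsto(\tilde u,\tilde\pi)$ is a continuous self-map of a compact convex set. By Brouwer's theorem it has a fixed point, which satisfies (1). ∎

### 4.2 Central points certify themselves

The next lemma is a pointwise form of the total-variance argument of Azar et al. (2013).

**Lemma 2.** Consider a Markov reward chain on $\mathcal S$ with rewards $\rho\in[0,2]$ and discounted value $V$. Let $0\le u\le2H$, $0<\kappa\le1/(4H)$ and $\zeta\ge0$. Put $F=\rho+\beta u(y)$, where $y$ is the next state. If
$$\mathbb E_xF-\kappa\operatorname{Var}_xF\le u(x)+\zeta\qquad\text{for all }x,$$
then $V\le u+H\zeta+4\kappa H^2$.

*Proof.* The function $\varphi(s)=s-\kappa s^2$ is nondecreasing and $1$-Lipschitz on $[0,2H]$, and $F$ takes values in this interval. Therefore
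$$\mathbb E_x\varphi(F)=\varphi(\mathbb E_xF)-\kappa\operatorname{Var}_xF\le\varphi(u(x))+\zeta .$$
Since $F=(1-\beta)(H\rho)+\beta u(y)$, convexity gives $F^2\le H\rho^2+\beta u(y)^2$. It follows that
$$\rho+\beta\varphi(u(y))\le\varphi(F)+4\kappa H.$$
Combining the two displays,
$$\mathbb E_x[\rho+\beta\varphi(u(y))]\le\varphi(u(x))+\zeta+4\kappa H .$$
Iterating gives $V\le\varphi(u)+H(\zeta+4\kappa H)$. Finally, $\varphi(u)\le u$. ∎

**Proposition 1 (Certificate).** Let $0<t\le1/(4\sqrt{AH})$ and $\lambda=2t\sqrt{H/A}$. Let $(u,\pi)$ be $\lambda$-central in $G$, and put $v=u+4t\sqrt{AH^3}$. Then $(v,\pi)$ is $12t\sqrt{AH^3}$-accurate in every model $G'$ with $D_\pi(G,G')\le t$.

*Proof.* Set $\kappa=t\sqrt{A/H}$. Then
$$\kappa\le\frac1{4H},\qquad\lambda=\frac{2t^2}{\kappa},\qquad4\kappa H^2=4t\sqrt{AH^3}.$$
Fix an agent $i$ and a state $x$, and abbreviate $\pi_b=\pi^i(x,b)$. Let $P_b$ and $P'_b$ be the laws of $(\rho,y)$ in $G$ and $G'$ when agent $i$ plays $b$ and the others follow $\pi$. Put $\delta_b=h(P_b,P'_b)$. Joint convexity of $h^2$ gives
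$$\sum_b\pi_b\,\delta_b^2\le t^2. \tag{2}$$
From here on, the other agents play no role.

Let $F=\rho^i+\beta u^i(y)$, and write $PF$ for its mean under a law $P$. Put $f=F-P'_bF$, so that $|f|\le2H$. Summing over outcomes,
$$P_bF-P'_bF=\sum\big(\sqrt{P_b}-\sqrt{P'_b}\big)^2f+2\sum\big(\sqrt{P_b}-\sqrt{P'_b}\big)\sqrt{P'_b}\,f .$$
The Cauchy–Schwarz inequality and $2H\le1/\kappa$ yield
$$|P_bF-P'_bF|\le2H\delta_b^2+2\delta_b\sqrt{\operatorname{Var}_{P'_b}F}\le\kappa\operatorname{Var}_{P'_b}F+\frac{2\delta_b^2}{\kappa}. \tag{3}$$

*Deviations.* By (1), $P_bF=u^i(x)-\lambda/\pi_b$. By (2), $2\delta_b^2/\kappa\le\lambda/\pi_b$. Hence (3) gives
$$P'_bF-\kappa\operatorname{Var}_{P'_b}F\le u^i(x)\qquad\text{for every }b.$$
The variance of a mixture is at least the average of the variances. So the same inequality holds for every mixture of the laws $P'_b$. Lemma 2 with $\zeta=0$ shows that every deviation of agent $i$ in $G'$ has value at most $u^i+4\kappa H^2=v^i$.

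*The policy itself.* Let $P'=\sum_b\pi_bP'_b$. Average (3) with weights $\pi_b$, and use (1), (2) and the same fact about variances. This gives
$$P'F+\kappa\operatorname{Var}_{P'}F\ge u^i(x)-(A+1)\lambda .$$
Apply Lemma 2 to the rewards $2-\rho^i$ and the function $2H-u^i$, with $\zeta=(A+1)\lambda$. This substitution replaces $F$ by $2H-F$ and the value by $2H-v^i_\pi$. We obtain, in $G'$,
$$v^i_\pi\ge u^i-(A+1)\lambda H-4\kappa H^2\ge u^i-8t\sqrt{AH^3}=v^i-12t\sqrt{AH^3}.\qquad∎$$

### 4.3 Floors

**Definition 4 (Floor).** A *floor* is a function $\ell(\tau)=(c_j\tau^{\alpha_j})_{j=1}^d$ of $\tau>0$, with rational $c_j>0$ and rational $\alpha_j\ge0$.

There are countably many floors, and each is nondecreasing in $\tau$. We use three standard results on semi-algebraic sets (van den Dries, 1998; Basu et al., 2006).

- **Quantifier elimination.** Sets defined by first-order formulas over the ordered real field are semi-algebraic.
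- **Selection.** A correspondence with semi-algebraic graph and nonempty values has a semi-algebraic selection.
- **Puiseux expansion.** A positive semi-algebraic function on $(0,\tau_0)$ equals $c\tau^\alpha(1+O(\tau^\eta))$ as $\tau\to0$, for some $c>0$, rational $\alpha$ and $\eta>0$.

**Lemma 3.** For the true model there are a curve $(u(\tau),\pi(\tau))$, a floor $\ell^\circ$, a policy $\pi^\circ$ and a number $\eta>0$ with the following properties. For all small $\tau>0$, the pair $(u(\tau),\pi(\tau))$ is $8\tau\sqrt{H/A}$-central, and
$$\ell^\circ(\tau)\le\pi(\tau)\le\Big(1+\frac1N\Big)\ell^\circ(\tau),\qquad\|\pi(\tau)-\pi^\circ\|\le\tau^\eta . \tag{4}$$

*Proof.* The equations (1) are polynomial. By Lemma 1 they have solutions for small $\tau$, so we may take a semi-algebraic selection. Each coordinate $\pi_j(\tau)$ is positive, and hence equals $c'_j\tau^{\alpha_j}(1+O(\tau^{\eta_j}))$. It is bounded, so $\alpha_j\ge0$.

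Choose a rational $c_j$ strictly between $c'_j/(1+1/N)$ and $c'_j$, and let $\ell^\circ_j(\tau)=c_j\tau^{\alpha_j}$. Let $\pi^\circ=\lim_{\tau\to0}\pi(\tau)$. Any $\eta>0$ smaller than all $\eta_j$ and all positive $\alpha_j$ works. ∎

## 5 CP-SGSP: Online and On-Policy

**Basic idea.** Play is divided into epochs. The critic finds the models that are consistent with the last epoch. The actor looks for a pair that is accurate in all of them and lies above the current floor. If none is available, it tries the next floor.

To make the policies converge, the actor also keeps a *pointer*. A *word* is a sequence $\omega=(\omega_1,\omega_2,\dots)$ of letters from $\{0,1\}^d$. It represents the point
$$z(\omega)=\sum_{j\ge1}2^{-j}\omega_j,$$
and every point of $[0,1]^d$ has such a representation. Order the letters with the zero vector first, and order words lexicographically. Let $W_k$ be the finite set of words that are zero after position $\lceil\log_2k\rceil$.

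**Update rule.** Fix a list of floors in which every floor appears infinitely often. For $k\ge2$ put
$$\tau_k=\sqrt{3\cdot2^{-k}\log k},\qquad\varepsilon_k=48\,\tau_k\sqrt{AH^3}.$$
The sequence $\tau_k$ is decreasing. The pair held during epoch $k$ is written $(v_{[k]},\pi_{[k]})$.

**Algorithm 1 (CP-SGSP).** Start with $v_{[2]}=0$ and $\pi_{[2]}$ uniform. Let $\ell$ be the first floor, and let the pointer $\omega$ be the zero word. For $k=2,3,\dots$:

1. **Play.** Each agent $i$ independently follows $\pi^i_{[k]}$ until every state has been played in at least $2^k$ times during this epoch.

2. **Critic.** For each $x$, take the first $2^k$ observations $(a_s,R_s,y_s)$ made at $x$ in this epoch, and set
$$\hat P_x(a,\rho,y)=2^{-k}\sum_s\mathbf 1\{a_s=a,\ y_s=y\}\prod_i\big(\rho^iR^i_s+(1-\rho^i)(1-R^i_s)\big).$$
For a model $G$, put $P^G_x(a,\rho,y)=\pi_{[k]}(x,a)\,G_{x,a}(\rho,y)$. Let
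$$\mathcal C_k=\{G:\ h(\hat P_x,P^G_x)\le\tau_k\text{ for all }x\}.$$

3. **Actor.** Call $(\omega',v,\pi)$ a *candidate* if
   - (a) $(v,\pi)$ is $\varepsilon_k$-accurate in every model in $\mathcal C_k$;
   - (b) $\pi\ge\ell(\tau_k)$;
   - (c) $\omega'\in W_k$, $\omega'\ge\omega$ and $\|\pi-z(\omega')\|\le2/k$.

   **Accept** if a candidate exists. Choose one with the least $\omega'$. Set $(v_{[k+1]},\pi_{[k+1]})=(v,\pi)$ and $\omega=\omega'$.

   **Reject** otherwise. Replace $\ell$ by the next floor in the list and reset $\omega$ to zero. Set $v_{[k+1]}=0$. Let $\pi_{[k+1]}$ be a policy with $\pi_{[k+1]}\ge\ell(\tau_k)$ for the new floor, or the uniform policy if there is none.

For given $k$, $\ell$ and $\omega'$, the conditions on $(v,\pi)$ are semi-algebraic jointly in the pair and the data. All choices are made by fixed semi-algebraic selections, and so are measurable. Each agent runs its own copy of the algorithm. The copies agree because they see the same observations, so no messages or shared randomness are needed.

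**Main result.** Let $(v_n,\pi_n)$ be the pair held at step $n$. The action at step $n$ is drawn from $\pi_n$, with no added exploration.

**Theorem 1.** In every game satisfying Assumption 1, the following hold almost surely under CP-SGSP.

**(i)** The sequence $(v_n,\pi_n)$ converges to $(v_{\pi^*},\pi^*)$, where $\pi^*$ is a stationary NE, possibly random.

**(ii)** For all sufficiently large $n$,
$$\max\big\{\operatorname{gap}(\pi_n),\ \|v_n-v_{\pi_n}\|\big\}\le170\sqrt{\frac{AH^3\log\log n}{\mu(\pi^*)\,n}} .$$

For the converse, a *learning rule* chooses the next joint action and reports a policy $\pi_n$. Both are measurable functions of the first $n$ observations and an independent random seed. The rule need not play the policy it reports.

**Theorem 2.** Let $N\ge2$, $A\ge2$, $\beta\in[1/2,1)$ and $0<\mu\le1/5$. For every learning rule there is a three-state game with these parameters, satisfying Assumption 1 and $\mu(\pi)=\mu$ for all $\pi$, in which almost surely
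$$\limsup_{n\to\infty}\sqrt{\frac n{\log\log n}}\ \operatorname{gap}(\pi_n)\ge\frac1{2300}\sqrt{\frac{AH^3}{\mu}} .$$

**Remark 1 (Number of iterations).** Suppose each agent has $A$ actions and $\mu(\pi^*)$ is of order $1/|\mathcal S|$. Then, almost surely, for all small enough $\varepsilon$, every policy played after
$$O\big(|\mathcal S|\,A\,H^3\varepsilon^{-2}\log\log(1/\varepsilon)\big)$$
steps has gap at most $\varepsilon$. The implied constant is absolute. The bounds for NE in Section 2 have $A^N$ in place of $A$, but they are uniform over games and ours is not. We give no bound on the transient, which can be extremely long. By the query lower bounds cited there, some exponential dependence on $N$ in the transient is unavoidable.

**Remark 2 (Computation).** The actor is called at most $\log_2n$ times in $n$ steps. Each call can be carried out by quantifier elimination, at a cost far above that of an ON-SGSP update. We make no claim of computational efficiency. Approximating a stationary NE is PPAD-hard even when the game is known (Daskalakis et al., 2023).

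**Remark 3 (Recurrence).** Every policy used by the algorithm is fully mixed. The proof therefore gives (i) whenever the uniform policy alone induces an irreducible chain. It then gives (ii) on the event that $\pi^*$ also induces one.

## 6 Proof of Convergence

We prove Theorem 1 by analysing first the critic and then the actor.

### Step 1: Analysis of the critic

**Lemma 4.** Almost surely, every epoch ends and $G^\star\in\mathcal C_k$ for all large $k$.

*Proof.* The policy is fixed within an epoch, so the epoch ends by irreducibility.

We first bound the divergence of an empirical law, by the reduction to binomials used by Agrawal (2020). Let $X$ be binomial with parameters $m$ and $p$. Chernoff's bound gives $\mathbb P(m\,\mathrm{kl}(X/m,p)\ge s)\le2e^{-s}$, where $\mathrm{kl}$ is the Bernoulli divergence. Integrating,
$$\mathbb E\,e^{m\,\mathrm{kl}(X/m,p)/2}\le3.$$
Now let $\tilde P$ be the empirical law of $m$ independent draws from a law $P$ supported on $L$ points. Reveal the counts one at a time. Each is conditionally binomial. By the chain rule, $m\,\mathrm{KL}(\tilde P\|P)$ is the sum of the $L-1$ corresponding terms of the above form. Hence
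$$\mathbb E\,e^{m\,\mathrm{KL}(\tilde P\|P)/2}\le3^{L}. \tag{5}$$

Condition on the history before epoch $k$ and fix $x$. By the strong Markov property, the first $m=2^k$ observations at $x$ are independent and identically distributed. Rounding their rewards to random bits would give independent draws from $P=P^{G^\star}_x$. The law $\hat P_x$ is the conditional expectation of the resulting $\tilde P$, given the observations. The function inside the expectation in (5) is convex in $\tilde P$. So, by Jensen's inequality, (5) also holds for $\hat P_x$.

Using $h^2\le\mathrm{KL}$ and Markov's inequality,
$$\mathbb P\big(h(\hat P_x,P^{G^\star}_x)>\tau_k\big)\le3^Lk^{-3/2}.$$
Here $L\le(2A)^N|\mathcal S|$ for every $k$. The Borel–Cantelli lemma finishes the proof. ∎

### Step 2: Analysis of the actor

**Lemma 5.** Almost surely, the actor rejects only finitely often.

*Proof.* Work on the event of Lemma 4, and take the objects of Lemma 3. Since $\tau_k$ decays exponentially, there is a $K$ such that, for all $k\ge K$:

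- $G^\star\in\mathcal C_k$;
- Lemma 3 applies at $\tau=\tau_k$;
- $\tau_k^\eta\le1/k$ and $4\tau_k\le1/(4\sqrt{AH})$.

Choose a word representing $\pi^\circ$, and let $\omega^\circ_{[k]}\in W_k$ be its truncation. These truncations are nondecreasing in $k$, and $\|z(\omega^\circ_{[k]})-\pi^\circ\|\le1/k$.

Suppose there are infinitely many rejections. Then $\ell^\circ$ is adopted at the end of some epoch $k_0\ge K$. We show by induction that, at the start of every epoch $k>k_0$,
$$\ell=\ell^\circ,\qquad\pi_{[k]}\ge\ell^\circ(\tau_{k-1}),\qquad\omega\le\omega^\circ_{[k]}, \tag{6}$$
and that the actor accepts at the end of that epoch. This will be a contradiction.

For $k=k_0+1$, the pointer is zero. By (4), a policy above $\ell^\circ(\tau_{k_0})$ exists, so the algorithm has chosen one. Thus (6) holds.

Assume (6) at epoch $k$. By (4) and the monotonicity of floors,
$$\pi(\tau_k)\le(1+1/N)\,\ell^\circ(\tau_k)\le(1+1/N)\,\pi_{[k]}.$$
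Multiplying over the agents, every joint action is at most $(1+1/N)^N\le e$ times as likely under $\pi(\tau_k)$ as under $\pi_{[k]}$.

Let $G\in\mathcal C_k$. Since $G^\star\in\mathcal C_k$ too, the triangle inequality gives
$$D_{\pi_{[k]}}(G^\star,G)=\max_xh\big(P^{G^\star}_x,P^G_x\big)\le2\tau_k.$$
Therefore
$$D_{\pi(\tau_k)}(G^\star,G)\le2\sqrt e\,\tau_k\le4\tau_k.$$
Apply Proposition 1 with $t=4\tau_k$. It gives a vector $v$, not depending on $G$, such that $(v,\pi(\tau_k))$ is $\varepsilon_k$-accurate in every $G\in\mathcal C_k$.

So the triple $(\omega^\circ_{[k]},v,\pi(\tau_k))$ satisfies (a). It satisfies (b) by (4), and (c) by (4) and (6). The actor therefore accepts some candidate. The accepted policy is at least $\ell^\circ(\tau_k)$. The new pointer is at most $\omega^\circ_{[k]}\le\omega^\circ_{[k+1]}$. This is (6) at epoch $k+1$. ∎

The final floor need not be $\ell^\circ$. The remaining steps use only that the actor eventually always accepts.

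### Step 3: Convergence to a single equilibrium

By Lemmas 4 and 5 and condition (a),
$$(v_{[k+1]},\pi_{[k+1]})\text{ is }\varepsilon_k\text{-accurate in the true game for all large }k. \tag{7}$$
After the last rejection, the pointers are lexicographically nondecreasing. Their first letter is therefore eventually constant, then their second letter, and so on. Thus the points $z(\omega)$ converge. By (c), the policies converge to the same limit $\pi^*$.

By (7) and continuity, $\operatorname{gap}(\pi^*)=0$ and $v_{[k]}\to v_{\pi^*}$. This proves (i).

### Step 4: From epochs to iterations

Let $x_s$ be the state at step $s$, and let $p(y\mid x,\pi)$ be the transition law under $\pi$. For each $y$, the martingale
$$\sum_{s<n}\big(\mathbf 1\{x_{s+1}=y\}-p(y\mid x_s,\pi_s)\big)$$
has bounded increments, so it is $o(n)$ almost surely. Since $\pi_s\to\pi^*$, every limit point of the empirical state frequencies is invariant under $\pi^*$. By irreducibility, the frequencies converge to the stationary distribution of $\pi^*$.

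Write $\mu^*=\mu(\pi^*)$, and let $T_k$ be the number of steps completed when epoch $k$ ends. Some state is played in exactly $2^k$ times during epoch $k$. Hence
$$\mu^*(T_k-T_{k-1})\le2^k+o(T_k).$$
With $w_k=T_k/2^k$, this reads $(1-o(1))\,w_k\le w_{k-1}/2+1/\mu^*$. It follows that $(w_k)$ is bounded and that $\limsup_kw_k\le2/\mu^*$.

If step $n$ lies in epoch $k+1$, then
$$2^k\le n\le T_{k+1}\le(4+o(1))\,2^k/\mu^*.$$
Consequently
$$\tau_k^2=\frac{3\log k}{2^k}\le(12+o(1))\,\frac{\log\log n}{\mu^*n}.$$
Since $48\sqrt{12}<170$, statement (ii) follows from (7). ∎

## 7 Proof of the Lower Bound

We prove Theorem 2 for $N=2$. Further agents can be given a single action and zero rewards. As in Farrell (1964), the iterated logarithm arises from summing error probabilities over scales.

### Step 1: A family of games

The states are $0$, $+$ and $-$. Both agents have $A$ actions at $0$ and one action elsewhere. Agent 1 receives $\mathbf 1\{a^1=a^2\}$ at $0$, receives $1$ at $+$, and receives $0$ at $-$. Agent 2 receives one minus agent 1's reward.

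The transitions depend on a parameter $\theta\in[0,1/(2A)]^A$.

- From $0$, the chain stays with probability $\beta$, and moves to $\pm$ with probability $(1-\beta)(\tfrac12\pm\theta_{a^1})$.
- From $+$ or $-$, it moves to $0$ with probability $q=(1-\beta)\mu/(1-\mu)$, and otherwise stays.

Under every policy, state $0$ has stationary probability $\mu$. Each other state has stationary probability at least $(1-\mu)/4\ge\mu$. So $\mu(\pi)=\mu$.

Under every policy, $v^1(+)-v^1(-)=1/(1-\beta+\beta q)$. Put
$$\gamma=\frac{\beta(1-\beta)}{1-\beta+\beta q}\in[\beta(1-\mu),1]\subseteq[2/5,1].$$
Write $\pi^i(b)=\pi^i(0,b)$. Up to a term that does not depend on $b$, agent 1's action value at $0$ is
$$s_b=\pi^2(b)+\gamma\theta_b.$$
Define
$$\psi_\theta(\pi)=\max_bs_b-\sum_b\pi^1(b)\,s_b .$$
Switching to a maximizing action has advantage $\psi_\theta(\pi)$ at each visit to $0$. Starting from $0$, the expected discounted number of these visits is at least $1/(1-\beta^2)\ge H/2$. Hence
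$$\operatorname{gap}(\pi)\ge\tfrac H2\,\psi_\theta(\pi). \tag{8}$$

In every equilibrium, $\pi^1$ is uniform. Indeed, agent 2 does not affect transitions, so it uses only actions that minimize $\pi^1$. If $\pi^1$ were not uniform, an action $b$ maximizing $\pi^1$ would have $\pi^2(b)=0$. Then $s_b\le1/(2A)<1/A\le\max_{b'}s_{b'}$, so $\psi_\theta(\pi)>0$, contradicting (8). By compactness,
$$\operatorname{gap}(\pi)\to0\quad\text{implies that }\pi^1\text{ tends to the uniform law}. \tag{9}$$

For two parameters $\theta,\theta'$, the transition laws at $(0,a)$ have $\chi^2$-divergence at most
$$6\,(\theta_{a^1}-\theta'_{a^1})^2/H. \tag{10}$$
By $\mathrm{KL}\le\chi^2$ and Pinsker's inequality, the laws of the seed and the first $n$ observations differ in total variation by at most $\sqrt{3n}\,\|\theta-\theta'\|$.

### Step 2: A random parameter

Put
$$n_k=2^{k^2},\qquad\Delta_k^2=\frac{AH\log k}{24\,\mu\,n_k},\qquad\zeta_k=\sqrt{3n_k}\sum_{j>k}\Delta_j .$$
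Then $\sum_k\zeta_k<\infty$ and $\sum_{j>k}\Delta_j=o(\Delta_k)$. Choose $k_1\ge2$ with $\sum_{k\ge k_1}\Delta_k\le1/(2A)$.

Let $\xi_k$, for $k\ge k_1$, be independent and uniform on $\{0,e_1,\dots,e_A\}$, where the $e_b$ are the unit vectors. Define
$$\theta_{[k]}=\sum_{j=k_1}^k\Delta_j\xi_j,\qquad\theta=\lim_k\theta_{[k]}.$$
Let $E_k$ be the event that
$$\min_b\pi^1_{n_k}(b)\ge\frac1{2A}\qquad\text{and}\qquad\psi_{\theta_{[k]}}(\pi_{n_k})\le\frac{\gamma\Delta_k}{64}.$$

**Lemma 6.** In the game with the random parameter $\theta$, almost surely $E_k$ fails for infinitely many $k$.

*Proof.* Fix $k_0\ge k_1$ and let $B_k=E_{k_0}\cap\dots\cap E_k$. Let $p_k$ be the probability of $B_k$ when the observations are generated with parameter $\theta_{[k]}$. With parameter $\theta$, its probability is at most $p_k+\zeta_k$. Since $k_0$ is arbitrary, it suffices to prove $p_k\to0$.

Take $k>k_0$ and condition on $\xi_j$ for $j<k$. Consider the first $n_k$ steps, with the following notation.

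- $\mathbb P_0$ is their law with parameter $\theta_{[k-1]}$. For $b\ge1$, $\mathbb P_b$ is their law with parameter $\theta_{[k-1]}+\Delta_ke_b$.
- $E^0$ and $E^b$ denote the event $E_k$ for $\xi_k=0$ and $\xi_k=e_b$.
- $\Lambda_b=d\mathbb P_b/d\mathbb P_0$, so $\Lambda_0=1$.
- $M_b$, for $b\ge1$, is the number of times agent 1 plays $b$ at state $0$.

Let $\Omega$ be the event that $\sum_bM_b\le\frac32\mu n_k$ and that $\Lambda_b\ge1/k$ whenever $M_b\le2\mu n_k/A$. We claim that $\mathbb P_0(\Omega)\to1$, uniformly in the conditioning.

For the first requirement, the indicator of state $0$ is a two-state Markov chain with stationary mean $\mu$. Its law depends neither on the parameter nor on the rule, so the ergodic theorem applies. For the second, (10) shows that $\Lambda_b^{-1}\exp(-6\Delta_k^2M_b/H)$ is the terminal value of a $\mathbb P_0$-supermartingale starting at $1$. If $M_b\le2\mu n_k/A$ and $\Lambda_b<1/k$, this value exceeds $\sqrt k$. That has probability at most $k^{-1/2}$, and a union bound over $b$ proves the claim.

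Next we show that, on $\Omega$, there is some $b\in\{0,\dots,A\}$ for which $E^b$ fails and $\Lambda_b\ge1/k$. If $E^0$ fails, take $b=0$. Otherwise compute the scores $s_b$ of $\pi=\pi_{n_k}$ with parameter $\theta_{[k-1]}$, and set
$$U=\{b:\ s_b\ge\max_{b'}s_{b'}-\gamma\Delta_k/8\}.$$
Each action outside $U$ contributes more than $\gamma\Delta_k/(16A)$ to $\psi_{\theta_{[k-1]}}(\pi)$. Thus $|U|\ge3A/4$. Some $b\in U$ then has $M_b\le2\mu n_k/A$, and so $\Lambda_b\ge1/k$. Also $\pi^1(b)\le1-(A-1)/(2A)\le3/4$. Therefore
$$\psi_{\theta_{[k-1]}+\Delta_ke_b}(\pi)\ge\gamma\Delta_k\big(1-\pi^1(b)\big)-\frac{\gamma\Delta_k}8\ge\frac{\gamma\Delta_k}8,$$
and $E^b$ fails.

Changing measure now gives
$$\sum_{b=0}^A\mathbb P_b(B_{k-1}\setminus E^b)\ge\frac1k\,\mathbb P_0(B_{k-1}\cap\Omega).$$
The event $B_{k-1}$ depends only on the seed and the first $n_{k-1}$ steps, so $\mathbb P_b(B_{k-1})\le\mathbb P_0(B_{k-1})+\zeta_{k-1}$. Averaging over $\xi_k$ and then over the earlier $\xi_j$, we obtain both
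$$p_k\le p_{k-1}+\zeta_{k-1}\qquad\text{and}\qquad p_k\le p_{k-1}+\zeta_{k-1}-\frac{p_{k-1}-o(1)}{(A+1)\,k}.$$
Since $\sum_k\zeta_k<\infty$, the first inequality shows that $p_k$ converges. Since $\sum_k1/k=\infty$, the second shows that the limit is zero. ∎

### Step 3: Proof of Theorem 2

By Lemma 6 and Fubini's theorem, we can fix the sequence $(\xi_k)$, and hence $\theta$, so that $E_k$ fails infinitely often almost surely.

Consider a sample path on which $\limsup_k\operatorname{gap}(\pi_{n_k})/\Delta_k<\gamma H/128$. By (9), the first condition of $E_k$ holds for large $k$. The second also holds for large $k$, by (8) and the bound
$$|\psi_\theta-\psi_{\theta_{[k]}}|\le2\|\theta-\theta_{[k]}\|=o(\Delta_k).$$
Such paths therefore have probability zero. Almost surely,
$$\limsup_k\frac{\operatorname{gap}(\pi_{n_k})}{\Delta_k}\ge\frac{\gamma H}{128}\ge\frac H{320}.$$
Finally, $\log\log n_k\le2\log k$ gives
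$$\Delta_k^2\ge\frac{AH\log\log n_k}{48\,\mu\,n_k}.$$
The theorem follows because $320\sqrt{48}<2300$. ∎

## 8 Conclusions

In every finite irreducible discounted game, agents who observe actions and rewards can make their played policies converge to a single stationary NE. The best almost-sure rate that can be guaranteed for the Nash gap has order $\sqrt{AH^3\log\log n/(\mu n)}$, for every number of agents $N\ge2$. The main reason is that a solution of the perturbed SG-SP conditions can be certified from its own trajectory.

Three questions remain.

1. The search over floors is exhaustive. Can the transient be bounded usefully in terms of a condition number of the game?
2. Does a constant independent of $N$ remain possible when rewards are private?
3. Proposition 1 does not depend on the number of states. Can it support a similar theorem with function approximation?

## References

- R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. *IEEE Transactions on Information Theory*, 2020.
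- M. G. Azar, R. Munos and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- Y. Babichenko. Query complexity of approximate Nash equilibria. *Journal of the ACM*, 2016.
- S. Basu, R. Pollack and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2006.
- T. Bewley and E. Kohlberg. The asymptotic theory of stochastic games. *Mathematics of Operations Research*, 1976.
- Y. Cai, H. Luo, C.-Y. Wei and W. Zheng. Uncoupled and convergent learning in two-player zero-sum Markov games with bandit feedback. arXiv:2303.02738, 2023.
- Q. Cui and S. S. Du. Provably efficient offline multi-agent reinforcement learning via strategy-wise bonus. *NeurIPS*, 2022.
- C. Dang, P. J.-J. Herings and P. Li. An interior-point differentiable path-following method to compute stationary equilibria in stochastic games. *INFORMS Journal on Computing*, 2022.
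- C. Daskalakis, N. Golowich and K. Zhang. The complexity of Markov equilibrium in stochastic games. *COLT*, 2023.
- A. S. Donmez, Y. Arslantas and M. O. Sayin. Actor-dual-critic dynamics for zero-sum and identical-interest stochastic games. arXiv:2602.00606, 2026.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics*, 1964.
- C. Fiegel, P. Ménard, T. Kozuno, M. Valko and V. Perchet. Optimal last-iterate convergence in matrix games with bandit feedback using the log-barrier. arXiv:2604.15242, 2026.
- A. M. Fink. Equilibrium in a stochastic $n$-person game. *Journal of Science of the Hiroshima University*, 1964.
- D. P. Foster and H. P. Young. Learning, hypothesis testing, and Nash equilibrium. *Games and Economic Behavior*, 2003.
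- F. Germano and G. Lugosi. Global Nash convergence of Foster and Young's regret testing. *Games and Economic Behavior*, 2007.
- E. M. Gold. Language identification in the limit. *Information and Control*, 1967.
- S. Hait, P. Li, H. Luo and M. Zhang. Near-optimal last-iterate convergence for zero-sum games with bandit feedback and opponent actions. arXiv:2605.09363, 2026.
- J. C. Harsanyi. Oddness of the number of equilibrium points: a new proof. *International Journal of Game Theory*, 1973.
- P. J.-J. Herings and R. Peeters. Stationary equilibria in stochastic games: structure, selection, and computation. *Journal of Economic Theory*, 2004.
- G. Li, Y. Chi, Y. Wei and Y. Chen. Minimax-optimal multi-agent RL in Markov games with a generative model. *NeurIPS*, 2022.
- Q. Liu, T. Yu, Y. Bai and C. Jin. A sharp analysis of model-based reinforcement learning with self-play. *ICML*, 2021.
- H. L. Prasad, L. A. Prashanth and S. Bhatnagar. Actor-critic algorithms for learning Nash equilibria in $N$-player general-sum games. arXiv preprint, 2014.
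- A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*, 2016.
- L. S. Shapley. Stochastic games. *Proceedings of the National Academy of Sciences*, 1953.
- Z. Song, S. Mei and Y. Bai. When can we learn general-sum Markov games with a large number of players sample-efficiently? *ICLR*, 2022.
- J. Subramanian, A. Sinha and A. Mahajan. Robustness and sample complexity of model-based MARL for general-sum Markov games. *Dynamic Games and Applications*, 2023.
- B. Yongacoglu, G. Arslan and S. Yüksel. Satisficing paths and independent multi-agent reinforcement learning in stochastic games. *SIAM Journal on Mathematics of Data Science*, 2023.
- Y. Zhang. Minimax last-iterate convergence in matrix games with observed actions. arXiv:2609.34656, 2026a.
- Y. Zhang. Fast last-iterate convergence in zero-sum Markov games with bandit feedback. arXiv:2610.05968, 2026b.
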